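\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Band Limit of Distribution-Free Off-Policy Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-policy prediction interval can be calibrated on a subsample of logged data that is distributed as under the target policy. Most of the data are lost, but the realized coverage then has the same law in every environment. We determine how precise any calibration rule with this property can be. Let $n$ be the sample size, $\rho$ the largest importance weight, and $\chi$ the largest possible second moment of the weight. When $\rho\ll n\ll\rho^2/\chi$, a probability law is an attainable limit of the coverage error, multiplied by $n/\rho$, if and only if its characteristic function vanishes outside $[-2,2]$. The smallest root mean squared error is therefore asymptotic to $\pi\rho/(2n)$. This is quadratically smaller than the error of subsampling, yet of larger order than that of importance sampling. The rule attaining it has exact finite-sample coverage for arbitrary history-dependent policies. For homogeneous randomized policies over long horizons, the optimal mean squared error is asymptotic to $\pi^2\rho^2/(4n^2)+\chi/(4n)$ for all $n\gg\rho$.
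\end{abstract}

\section{Introduction}

A new treatment regime or recommendation policy often has to be assessed from data logged under another policy. \citet{zhang2023} construct prediction intervals (PIs) for its outcome by subsampling. They draw a pseudo action for each logged decision, keep the records in which pseudo and logged actions agree, and run conformal prediction on those. The retained fraction decays exponentially with the horizon, so they also give an importance sampling version that uses every record.

The two versions offer different guarantees. When the acceptance rate is constant, as in a uniformly randomized study, the subsample is an i.i.d.\ sample from the target policy. The coverage realized by the calibrated PI then has a known law, whatever the environment. One can report its mean, variance and every tail probability exactly. This is the classical meaning of a \emph{distribution-free} tolerance region, and importance sampling gives it up.

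We ask how far subsampling can be improved while this property is kept. The answer is governed by a band limit: the law of the realized coverage cannot contain frequencies above $2n/\rho$ asymptotically. Over a wide range of sample sizes there is no other restriction.

\subsection{Related Work}

\textbf{Off-policy conformal prediction}. Weighted conformal prediction \citep{tibshirani2019} was brought to policy evaluation by \citet{taufiq2022} and \citet{zhang2023}, and to Markov decision processes by \citet{foffano2023} and \citet{gan2025}. These works concern marginal coverage, as does the optimality theory of \citet{li2026} under covariate shift.

\textbf{Realized coverage}. Order statistics have Beta-distributed coverage \citep{wilks1941,vovk2012}. The definition we use is that of \citet{fraser1956}. \citet{park2022} and \citet{wan2025} transfer the resulting guarantees to shifted data by rejection sampling. \citet{pournaderi2026a} gives one-sided coverage certificates for weighted calibration and compares them with rejection sampling, and \citet{pournaderi2026b} develops Gaussian limit theory. We know of no published lower bound that separates distribution-free rules from other rules, or description of the laws they can attain.

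\textbf{Exact simulation and phase estimation}. Generating an event whose probability is a prescribed function of an unknown mean is a Bernoulli factory problem \citep{keane1994}. \citet{huber2013} estimates a Bernoulli mean with a relative error of known law. Our construction borrows from quantum phase estimation the representation of a density by a positive semidefinite kernel, together with the cosine window \citep{berry2000}. The constant $\pi$ has the same origin as in the Heisenberg limit of \citet{gorecki2020}, namely the least variance of a band-limited density \citep{bohman1960}. The related concentration problem was solved by \citet{slepian1961}. Our contribution is to show that these extremal problems govern calibration from ordinary i.i.d.\ logged data.

\subsection{Contribution}

On the negative side, we bound every derivative of the distribution function of the realized coverage, for every distribution-free rule. This gives the band limit. It implies that being distribution-free can inflate the error by a factor exponential in the horizon.

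On the positive side, we construct a family of rules that are exactly distribution-free at every sample size and attain every limit law that the lower bound permits. They need known policies, but no outcome or transition model. The two sides yield the optimal error up to constants for all sample sizes and policies, and sharp constants for long horizons.

\section{Preliminaries: Distribution-Free Calibration}

Let $\mathcal S(x,y)$ be a nonconformity score fitted on separate data and treated as fixed. We assume that it is measurable, and continuous and nonconstant in $y$ for each $x$. The quantile regression score used by \citet{zhang2023} is an example. A \emph{rule} uses the calibration data and auxiliary randomness to select a threshold $\widehat q\in[-\infty,\infty]$, which may depend on $x$, and returns
\[
\widehat C(x)=\{y:\mathcal S(x,y)\le\widehat q\,\}.
\]
Its \emph{realized coverage} $U$ is the probability that an independent test outcome falls in this set, given the calibration data and the auxiliary randomness. The marginal coverage is $\E U$. Throughout, $\alpha\in(0,1)$ is fixed and $\theta_0=1-\alpha$.

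If $M$ calibration scores have the same continuous law as the test score, the $j$th smallest gives $U\sim\mathrm{Beta}(j,M+1-j)$. For $j\approx\theta_0M$ and large $M$, the variance is about $\alpha(1-\alpha)/M$.

We write $\widehat\mu(\omega)=\int e^{\ii\omega u}\mu(du)$. Without a subscript, $\pi$ is the circle constant.

\section{Distribution-Free Off-Policy Prediction in Contextual Bandits}\label{sec:bandit}

\subsection{Problem Formulation}

We observe $n$ i.i.d.\ triples $(X_i,T_i,Y_i)$ of context, action and real outcome, with scores $S_i=\mathcal S(X_i,Y_i)$. There are $m$ actions, and $T_i$ is drawn from a known behavior policy $\pi_b(\cdot|X_i)$ that is bounded away from zero. The test pair $(X,Y^{\pi_e})$ is generated under a known target policy $\pi_e$.

An \emph{environment} specifies the law of $X$ and the law of $Y$ given $(X,T)$, both shared by the two policies. We require only that
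\[
F(q)=\Prob\{\mathcal S(X,Y^{\pi_e})\le q\}
\]
be continuous. Define
\[
W=\frac{\pi_e(T|X)}{\pi_b(T|X)},\qquad
\rho=\sup_{x,t}\frac{\pi_e(t|x)}{\pi_b(t|x)},\qquad
\chi(x)=\sum_t\frac{\pi_e(t|x)^2}{\pi_b(t|x)},\qquad
\chi=\sup_x\chi(x).
\]
Thus $\chi$ is the supremum of $\E W^2$ over environments, and $1\le\chi\le\rho$.

\begin{definition}
A rule is \emph{distribution-free} if the law of $U$ is the same in every environment. Its \emph{error} is $\{\E(U-\theta_0)^2\}^{1/2}$. The infimum of the error over distribution-free rules is denoted by $\sigma_*$.
\end{definition}

\subsection{The Band Limit and a Rule That Attains It}

\textbf{Subsampling}. Keeping record $i$ with probability $W_i/\rho$ leaves a $\mathrm{Binomial}(n,1/\rho)$ number of i.i.d.\ target observations. Their order statistics give a distribution-free rule with error asymptotic to $\sqrt{\alpha(1-\alpha)\rho/n}$ as $n/\rho\to\infty$. The pseudo policy of \citet{zhang2023} keeps a record with probability $W/Z(X)$, where $Z(x)=\sum_t\pi_e(t|x)/\pi_b(t|x)$. When $Z$ is constant, this is the same rule with $Z\ge\rho$ in place of $\rho$. Under uniform randomization $Z=m$.

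\textbf{Importance sampling}. Let $\widehat F(q)=n^{-1}\sum_iW_i\mathbb I(S_i\le q)$. Symmetrization and Doob's inequality give $\E\sup_q|\widehat F(q)-F(q)|^2\le16\chi/n$. The first $q$ at which $\widehat F$ reaches $\theta_0$ therefore has error at most $4\sqrt{\chi/n}$. The law of its coverage depends on the environment. The next theorem shows that no distribution-free rule matches this accuracy when $\chi\ll n\ll\rho^2/\chi$.

\begin{theorem}[Finite-sample lower bound]\label{thm:lower}
For any distribution-free rule, $g(\theta)=\Prob(U\le\theta)$ is a polynomial on $(0,1)$, where it satisfies
\begin{equation}\label{eq:deriv}
|g^{(j)}(\theta)|\le\frac12\Big(\frac{2n}{\rho}\Big)^j\quad(j\ge1),
\qquad
g'(\theta)\le\frac12\sqrt{\frac{n}{\chi\,\theta(1-\theta)}}.
\end{equation}
Consequently $\Prob(0<U<1)\le n/\rho$, and
\[
\sigma_*\ge\frac16\min\Big\{\alpha(1-\alpha),\ \max\Big(\frac\rho n,\sqrt{\frac{\alpha(1-\alpha)\chi}{n}}\Big)\Big\}.
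\]
\end{theorem}

For a deterministic target policy $\chi=\rho$, so subsampling at rate $1/\rho$ is optimal up to a constant factor. For a randomized target $\chi$ can be far smaller than $\rho$.

\textbf{Our proposal}. We attach to each record a positive semidefinite kernel that is affine in $W_i\mathbb I(S_i\le q)$. Affinity makes the expected product of these kernels depend on the environment only through $F(q)$. Positive semidefiniteness lets us turn the product into a probability density, and from it into a distribution function for $\widehat q$.

Put $w=W/\rho$ and
\[
d(z,z')=1-zz'-\sqrt{(1-z^2)(1-z'^2)},\qquad z,z'\in[-1,1].
\]
A pair $(a,r)\in[0,1]^2$ computed from a record's context and action is called an \emph{admissible mark} if
\begin{equation}\label{eq:mark}
r(2-r)a^2\ge w^2
\quad\text{and}\quad
B(z,z'):=\E\Big[\frac r2\,d(az,az')\Big]\text{ is the same in all environments.}
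\end{equation}
The \emph{default mark} is
\begin{equation}\label{eq:default}
a=1,\qquad r=1-(1-w^2)\,\frac{1-\chi/\rho^2}{1-\chi(X)/\rho^2},
\end{equation}
with $0/0=1$. It is admissible because $w^2\le r\le1$ and $\E r=\chi/\rho^2$. The gain over subsampling arises because $r$ need only be of order $w^2$, whereas the acceptance probability is $w$. Algorithm~\ref{alg} gives the rule.

\begin{algorithm}[ht]
\caption{Band-limited off-policy calibration}\label{alg}
\textbf{Input:} scores $S_i$, scaled weights $w_i$ and admissible marks $(a_i,r_i)$ for $i\le n$; a complex window $\psi\in L^2[-1,1]$ of norm one; a center $c\in\mathbb R$.
\begin{itemize}
\item[1:] Set $\nu=n-\sqrt{2n\log n}$. Draw $N\sim\mathrm{Poisson}(\nu)$ and let $M=\min(N,n)$.
\item[2:] For a candidate threshold $q$, define
\[
k_{i,q}(z,z')=1-\frac{r_i}{2}\,d(a_iz,a_iz')+\ii\,w_i\Big\{\mathbb I(S_i\le q)-\frac12\Big\}(z-z').
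\]
\item[3:] Define
\[
f_q(u)=\frac1{2\pi}\int_{-1}^1\!\int_{-1}^1\psi(z)\overline{\psi(z')}\,e^{-\ii u(z-z')}\prod_{i=1}^Mk_{i,q}(z,z')\,dz\,dz',
\qquad
\phi(q)=\int_{\nu(c-1/2)/\rho}^{\infty}f_q(u)\,du.
\]
\item[4:] Draw $V\sim\mathrm{Uniform}(0,1)$ and set $\widehat q=\inf\{q\in\mathbb R:\phi(q)\ge V\}$, with $\inf\emptyset=\infty$.
\end{itemize}
\textbf{Output:} $\widehat C(x)=\{y:\mathcal S(x,y)\le\widehat q\,\}$.
\end{algorithm}

\textbf{Statistical properties}. We prove that $\phi$ is a nondecreasing step function with values in $[0,1]$, so Step~4 is a binary search over the scores.

\begin{theorem}[Exact coverage]\label{thm:upper}
For every $n$, window, center and admissible mark, Algorithm~\ref{alg} is distribution-free. The center can be chosen, without knowledge of the environment, so that $\E U=1-\alpha$ exactly. With the default mark and $\psi(z)=\cos(\pi z/2)$, every center gives
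\begin{equation}\label{eq:upper}
\Var(U)\le\frac{\pi^2\rho^2}{4\nu^2}+\frac{2\chi}{3\nu}+\frac1n.
\end{equation}
\end{theorem}

Since $\nu\ge n/8$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that
\[
\sigma_*\asymp\min\big\{1,\ \rho/n+\sqrt{\chi/n}\big\},
\]
with constants depending only on $\alpha$. A small error $\epsilon$ thus takes order $\rho/\epsilon+\chi/\epsilon^2$ records, against order $\rho/\epsilon^2$ for subsampling.

Our main result identifies all the limit laws when the first term dominates. Limits are taken along any sequence of sample sizes, policy pairs and scores.

\begin{theorem}[Attainable coverage laws]\label{thm:band}
Suppose that $n/\rho\to\infty$ and $n\chi/\rho^2\to0$. Let $\mu$ be a probability measure on $\mathbb R$. There are distribution-free rules for which $(n/\rho)(U-\theta_0)$ converges in law to $\mu$ if and only if
\[
\widehat\mu(\omega)=0\quad\text{for all }|\omega|\ge2.
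\]
Every such limit is attained by Algorithm~\ref{alg} with a fixed window.
\end{theorem}

Let $\Lambda(\ell)$ be the largest eigenvalue of the integral operator on $L^2[-1,1]$ with kernel $\sin\{\ell(z-z')\}/\{\pi(z-z')\}$. Its eigenfunction is the prolate spheroidal window of \citet{slepian1961}.

\begin{corollary}[Sharp constants]\label{cor:sharp}
Under the conditions of Theorem~\ref{thm:band},
\[
\sigma_*\sim\frac{\pi\rho}{2n}
\qquad\text{and}\qquad
\sup\,\Prob\Big(|U-\theta_0|\le\frac{\ell\rho}{n}\Big)\to\Lambda(\ell)\quad\text{for each }\ell>0,
\]
where the supremum is over distribution-free rules.
\end{corollary}

\subsection{Extension to Arbitrary Intervals}

The order $\rho/n$ is not a consequence of fixing the score. It persists when both endpoints of the PI are chosen freely.

\begin{proposition}\label{prop:interval}
Let $\alpha<1/2$. Suppose that a procedure returns an arbitrary interval $\widehat C(x)$, and that its realized coverage has the same law whenever the outcome distributions are continuous. Then its error is at least $\min\{\rho/(24n),\ \alpha/3,\ (1/2-\alpha)/3\}$.
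\end{proposition}

\section{Distribution-Free Off-Policy Prediction in Sequential Decision Making}\label{sec:seq}

\textbf{Problem formulation}. A record is now $(X_1,T_1,\ldots,X_K,T_K,Y)$, with histories $H_k=(X_1,T_1,\ldots,X_k)$. The two known policies may depend on the entire history. So may the unknown transition and outcome laws that make up the environment. The score is $\mathcal S(X_1,Y)$, and marks may depend on $(H_K,T_K)$. We set
\[
W=\prod_{k=1}^K\frac{\pi_{e,k}(T_k|H_k)}{\pi_{b,k}(T_k|H_k)}.
\]
Let $\rho$ be the supremum of $W$ over state-action sequences, and $\chi$ the supremum of $\E W^2$ over environments.

\textbf{Subsampling}. Our benchmark keeps a record with probability $W/\rho$. Stagewise pseudo actions are not a valid substitute in general. They keep a record with probability $W/\prod_kZ_k(H_k)$, where $Z_k(h)=\sum_t\pi_{e,k}(t|h)/\pi_{b,k}(t|h)$. This tilts the law of the intermediate states, and a weight depending only on $X_1$ cannot undo the tilt.

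For example, let $K=2$, let $X_1$ be constant, and let both policies be uniform at stage one. Let $X_2$ be an independent fair bit and $Y\sim\mathrm{Uniform}(X_2,X_2+1)$. At stage two the target always takes action~1. The behavior policy takes it with probability $1/2$ if $X_2=0$ and $1/100$ if $X_2=1$. A fraction $50/51$ of the retained records then has $X_2=0$. With consistent quantile estimates, the equal-tailed $90\%$ PI converges to $[0.051,0.969]$, whose target coverage is $0.459$. Theorem~6 of \citet{zhang2023} therefore needs a further condition, such as constancy of $Z_2,\ldots,Z_K$, which holds under uniform randomization. We do not use that theorem.

\textbf{Statistical properties}. Only the default mark has to be changed. Appendix~\ref{app:seq} constructs it by a backward recursion that involves the two policies alone.

\begin{theorem}[Arbitrary horizon]\label{thm:seq}
With the default mark \eqref{eq:seqmark}, Theorems~\ref{thm:lower}--\ref{thm:band}, Corollary~\ref{cor:sharp} and Proposition~\ref{prop:interval} hold for every $K$, with the same constants. The horizon may vary along the sequences in Theorem~\ref{thm:band} and Corollary~\ref{cor:sharp}.
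\end{theorem}

\textbf{Long horizons}. Under the following condition we can also treat sample sizes of order $\rho^2/\chi$ and beyond.

\begin{assumption}[Homogeneous randomized policies]\label{ass}
There is a fixed random variable $W_0$, taking at least two positive values, with the following property. At every stage and history $h$, the ratio $\pi_{e,k}(T|h)/\pi_{b,k}(T|h)$ with $T\sim\pi_{b,k}(\cdot|h)$ has the law of $W_0$.
\end{assumption}

This covers a uniformly randomized study whose target is an $\varepsilon$-greedy version, $0<\varepsilon<1$, of any history-dependent regime. Under Assumption~\ref{ass}, $W$ is a product of $K$ independent copies of $W_0$ in every environment. Hence $\rho=\rho_0^K$ and $\chi=\chi_0^K$, where $1<\chi_0=\E W_0^2<\rho_0=\max W_0$. The range $\rho\ll n\ll\rho^2/\chi$ is then exponentially wide.

\begin{theorem}[Long-horizon optimality]\label{thm:long}
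Under Assumption~\ref{ass}, the mark $a=\sqrt w$, $r=1-\sqrt{1-w}$ is admissible. With the cosine window it gives
\begin{equation}\label{eq:upper2}
\Var(U)\le\frac{\pi^2\rho^2}{4\nu^2}+\frac{\chi}{4\nu}+\frac{\E W^3}{2\nu\rho}+\frac1n.
\end{equation}
If $K\to\infty$ and $n/\rho\to\infty$, then
\begin{equation}\label{eq:main}
\sigma_*^2\sim\frac{\pi^2\rho^2}{4n^2}+\frac{\chi}{4n}.
\end{equation}
If moreover $n\chi/\rho^2\to\lambda\in[0,\infty)$, the attainable limit laws of $(n/\rho)(U-\theta_0)$ are exactly the convolutions $N(0,\lambda/4)*\mu$ in which $\mu$ is a probability measure with $\widehat\mu(\omega)=0$ for $|\omega|\ge2$.
\end{theorem}

\section{Numerical Illustration}

Take $K=30$ binary decisions, a uniform behavior policy, and a target that follows a given regime with probability $0.7$ at each stage. Then $\rho=1.4^{30}\approx24{,}200$, $\chi=1.16^{30}\approx86$ and $\E W^3=1.48^{30}$. The table gives the number of records needed for $U$ to have standard deviation $0.005$ at nominal level $90\%$. Its entries are evaluations of formulas, not simulations.

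\begin{center}
\begin{tabular}{llr}
\toprule
Rule & Variance formula & Records\\
\midrule
Pseudo-policy subsampling & $\alpha(1-\alpha)2^K/n$ (asymptotic) & $3.9\times10^{12}$\\
Subsampling at rate $1/\rho$ & $\alpha(1-\alpha)\rho/n$ (asymptotic) & $8.7\times10^{7}$\\
Algorithm~\ref{alg} & finite-sample bound \eqref{eq:upper2} & $8.2\times10^{6}$\\
Optimum & asymptotic formula \eqref{eq:main} & $8.0\times10^{6}$\\
\bottomrule
\end{tabular}
\end{center}

In the last row, the band limit accounts for almost $90\%$ of the variance.

\section{Conclusion and Discussion}

Subsampling can be improved quadratically without losing the known law of the realized coverage, and the band limit marks exactly where the improvement stops. The dependence on $\rho$ cannot be removed: with $n\ll\rho$ records, a distribution-free PI has realized coverage $0$ or $1$ with probability tending to one.

The lower bounds rely on the law of $U$ being exactly invariant. A trajectory attaining $\rho$ may be very unlikely under both policies, and a method that seeks only a one-sided guarantee can clip its weight. We have not determined the attainable laws under approximate invariance, or with an estimated behavior policy.

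\appendix

\section{PROOFS OF THE MAIN RESULTS}\label{app:main}

We give the proofs in a form that applies to every horizon, writing $X$ for the initial state. A \emph{skeleton} fixes the initial state and makes each later state a deterministic function of the earlier actions. In a bandit it is just a fixed context. On a skeleton there are finitely many action sequences $\tau$. They have behavior probabilities $b_\tau>0$, target probabilities $e_\tau$ and weights $W_\tau=e_\tau/b_\tau$.

We use three properties. They are immediate for bandits and are verified for general $K$ in Appendix~\ref{app:seq}.
\begin{itemize}
\item[(P1)] $0\le W\le\rho$, and $\E[Wh(X,Y)]=\E h(X,Y^{\pi_e})$ for bounded $h$.
\item[(P2)] The default mark has $a=1$, $w^2\le r\le1$, and $\E r=\chi/\rho^2$ in every environment.
\item[(P3)] Over skeletons, the supremum of $\max_\tau W_\tau$ is $\rho$ and that of $\sum_\tau e_\tau W_\tau$ is $\chi$.
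\end{itemize}
On a skeleton, $\mathcal S(x,\cdot)$ has a Borel right inverse on some nondegenerate compact interval $I$. We may therefore prescribe, separately for each $\tau$, any score distribution on $I$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower} (Finite-sample lower bound)}]
Fix a skeleton and split $I$ at an interior point $q$. Given $\tau$, let the score be uniform on the left part with probability $p_\tau\in(0,1)$, and uniform on the right part otherwise. Then $F$ is continuous and strictly increasing on $I$, with $F(q)=\sum_\tau e_\tau p_\tau$. Since the initial state is fixed, $U=F(\widehat q)$. Hence $U\le F(q)$ if and only if $\widehat q\le q$.

Let $\xi_i=\mathbb I(S_i\le q)$, and let $P_p$ be the law of one pair $(\tau_i,\xi_i)$. The conditional probability $\varphi$ of $\{\widehat q\le q\}$ given all $n$ pairs does not depend on $p$. Because the rule is distribution-free,
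\begin{equation}\label{eq:identity}
g\Big(\sum_\tau e_\tau p_\tau\Big)=\frac12+\int\Big(\varphi-\frac12\Big)\,dP_p^{\otimes n},\qquad \Big|\varphi-\frac12\Big|\le\frac12.
\end{equation}
Taking every $p_\tau$ equal to $\theta$ shows that $g$ is a polynomial on $(0,1)$.

The measure $P_p$ is affine in $p_\tau$. Its derivative is $b_\tau(\delta_{(\tau,1)}-\delta_{(\tau,0)})$, which has $\ell^1$ norm $2b_\tau$. By the product rule, the $j$th derivative of $P_p^{\otimes n}$ has $\ell^1$ norm at most $(2nb_\tau)^j$. Differentiating \eqref{eq:identity} at $p\equiv\theta$ gives
\[
e_\tau^j\,|g^{(j)}(\theta)|\le\tfrac12(2nb_\tau)^j.
\]
By (P3), this is the first bound in \eqref{eq:deriv}.

Next, differentiate \eqref{eq:identity} once at $p\equiv\theta$ in the direction $(W_\tau)_\tau$. With $\chi'=\sum_\tau e_\tau W_\tau=\E W^2$, the Cauchy--Schwarz inequality gives
\[
\chi'g'(\theta)=\E\Big[\Big(\varphi-\frac12\Big)\sum_{i=1}^n\frac{W_i(\xi_i-\theta)}{\theta(1-\theta)}\Big]\le\frac12\sqrt{\frac{n\chi'}{\theta(1-\theta)}}.
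\]
By (P3), this is the second bound.

Integrating $g'\le n/\rho$ over $(0,1)$ gives $\Prob(0<U<1)\le n/\rho$. Finally, put
\[
\Delta=\max\{\rho/n,\sqrt{\alpha(1-\alpha)\chi/n}\},\qquad\epsilon=\tfrac14\min\{\alpha(1-\alpha),\Delta\}.
\]
If $|\theta-\theta_0|\le\epsilon$, then $\theta(1-\theta)\ge\alpha(1-\alpha)/4$, and so $g'(\theta)\le1/\Delta$. Thus $\Prob(|U-\theta_0|\le\epsilon)\le1/2$, and the error is at least $\epsilon/\sqrt2$. Since $4\sqrt2<6$, the last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper} (Exact coverage)}]
For a bounded kernel $k$, write
\[
f[k](u)=\frac1{2\pi}\iint\psi(z)\overline{\psi(z')}\,e^{-\ii u(z-z')}k(z,z')\,dz\,dz',
\qquad u_c=\frac{\nu(c-1/2)}{\rho}.
\]

\emph{Step 1: $f_q$ is a probability density.} Each factor in Algorithm~\ref{alg} can be written as
\[
k(z,z')=\begin{pmatrix}1&z\end{pmatrix}
\begin{pmatrix}1-r/2&\mp\ii w/2\\ \pm\ii w/2&ra^2/2\end{pmatrix}
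\begin{pmatrix}1\\z'\end{pmatrix}
+\frac r2\sqrt{1-a^2z^2}\sqrt{1-a^2z'^2}.
\]
The matrix is Hermitian with nonnegative diagonal. Its determinant $\{r(2-r)a^2-w^2\}/4$ is nonnegative by \eqref{eq:mark}. Hence $k(z,z')=\sum_lv_l(z)\overline{v_l(z')}$ for finitely many continuous functions $v_l$, and $\sum_l|v_l(z)|^2=k(z,z)=1$.

Any finite product of these kernels has the same form. For such a product $k$ we have $|k|\le1$ and
\[
f[k](u)=\frac1{2\pi}\sum_l\Big|\int\psi(z)v_l(z)e^{-\ii uz}dz\Big|^2.
\]
This function is smooth and nonnegative. It integrates to one by Plancherel's theorem, and it tends to zero at infinity by the Riemann--Lebesgue lemma. In particular, $0\le\phi\le1$.

\emph{Step 2: $\phi$ is nondecreasing.} Let $k_{-i}$ be the product of all factors other than the $i$th. Switching the $i$th indicator from $0$ to $1$ adds $\ii w_i(z-z')k_{-i}$ to the full product. It therefore adds $-w_if[k_{-i}]'$ to the density, and adds
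\[
-w_i\int_{u_c}^\infty f[k_{-i}]'(u)\,du=w_if[k_{-i}](u_c)\ge0
\]
to $\phi$. Tied scores are switched one at a time. Thus $\phi$ is a nondecreasing right-continuous step function, and $\{\widehat q\le q\}=\{V\le\phi(q)\}$ for real $q$.

\emph{Step 3: the rule is distribution-free.} Fix $\theta\in(0,1)$ and let $q$ be the largest solution of $F(q)=\theta$. Then $\{U\le\theta\}=\{\widehat q\le q\}$. By (P1) and \eqref{eq:mark},
\[
\E k_{i,q}(z,z')=\bar k_\theta(z,z'):=1-B(z,z')+\ii\,\frac{\theta-1/2}{\rho}(z-z').
\]
The records are independent of each other and of $M$. Applying Fubini's theorem in $(z,z')$ and Tonelli's theorem in $u$ gives
\begin{equation}\label{eq:law}
\Prob(U\le\theta)=\E\phi(q)=\int_{u_c}^\infty f\big[\E\,\bar k_\theta^{\,M}\big](u)\,du.
\end{equation}
The right side does not depend on the environment, and these values determine the law of $U\in[0,1]$.

The integrand in \eqref{eq:law} is a probability density that does not involve $c$. By dominated convergence, $\E U=\int_0^1\Prob(U>\theta)\,d\theta$ is continuous in $c$, with limits $0$ and $1$ as $c\to-\infty$ and $c\to\infty$. Some $c$ therefore gives $\E U=1-\alpha$.

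\emph{Step 4: the law of $U$.} Let $U^*$ be the realized coverage when the algorithm is run with $N$ records from an infinite sample in place of $M$ records. The Chernoff bound gives
\begin{equation}\label{eq:couple}
\Prob(U\ne U^*)\le\Prob(N>n)\le\exp\{-(n-\nu)^2/(2n)\}=1/n.
\end{equation}
Since $N$ is Poisson,
\[
\E\,\bar k_\theta^{\,N}=e^{-\nu B(z,z')}\exp\{\ii\nu(\theta-1/2)(z-z')/\rho\}.
\]
Thus $f[\E\,\bar k_\theta^{\,N}]$ is the density of $\Xi+\nu(\theta-1/2)/\rho$, where $\Xi$ has density $f[e^{-\nu B}]$. Formula \eqref{eq:law}, with $N$ in place of $M$, becomes $\Prob(U^*\le\theta)=\Prob(c-\rho\Xi/\nu\le\theta)$ for $0<\theta<1$. That is,
\begin{equation}\label{eq:clip}
U^*\overset{d}{=}\min\{1,\max(0,\,c-\rho\Xi/\nu)\}.
\end{equation}
Clipping is $1$-Lipschitz and cannot increase the variance. Together with \eqref{eq:couple}, this gives
\begin{equation}\label{eq:varU}
\Var(U)\le\E(U-\E U^*)^2\le\Var(U^*)+\frac1n\le\frac{\rho^2}{\nu^2}\,\E\Xi^2+\frac1n.
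\end{equation}

\emph{Step 5: the second moment of $\Xi$.} Draw a $\mathrm{Poisson}(\nu)$ number of independent marks $(a_l,r_l)$. Given these, let the $\varepsilon_l$ independently equal $-1,0,1$ with probabilities $r_l/4$, $1-r_l/2$, $r_l/4$. Set $\Phi(z)=\sum_l\varepsilon_l\arcsin(a_lz)$. The identity $d(z,z')=1-\cos(\arcsin z-\arcsin z')$ gives $e^{-\nu B(z,z')}=\E e^{\ii\Phi(z)-\ii\Phi(z')}$. Hence
\[
f[e^{-\nu B}](u)=\frac1{2\pi}\,\E\Big|\int\psi(z)e^{\ii\Phi(z)}e^{-\ii uz}dz\Big|^2.
\]
Now let $\psi(z)=\cos(\pi z/2)$. Extended by zero, $\psi e^{\ii\Phi}$ is absolutely continuous, and its derivative has squared modulus $\psi'^2+\psi^2\Phi'^2$. Plancherel's theorem and the symmetry of the $\varepsilon_l$ yield
\begin{equation}\label{eq:xi}
\E\Xi^2=\frac{\pi^2}{4}+\frac\nu2\,\E\Big[ra^2\int_{-1}^1\frac{\psi(z)^2}{1-a^2z^2}\,dz\Big].
\end{equation}
By concavity of the sine on $[0,\pi/4]$, we have $1-\psi(z)=2\sin^2(\pi z/4)\ge z^2$. Thus $0\le\psi(z)\le1-z^2$, and for $a=1$ the integral in \eqref{eq:xi} is at most $4/3$. Now (P2) and \eqref{eq:varU} give \eqref{eq:upper}.
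\end{proof}

For the limit theorems we use the factorization theorem of \citet{boas1945}. It states that a probability measure $\mu$ satisfies $\widehat\mu(\omega)=0$ for $|\omega|\ge2$ if and only if it has a density
\begin{equation}\label{eq:BK}
u\mapsto\frac1{2\pi}\Big|\int_{-1}^1\psi(z)e^{\ii uz}dz\Big|^2,\qquad \psi\in L^2[-1,1],\quad\|\psi\|_2=1.
\end{equation}
The following consequences are classical \citep{bohman1960,slepian1961}.

\begin{lemma}\label{lem:classical}
If $\mu$ is a probability measure with $\widehat\mu(\omega)=0$ for $|\omega|\ge\Omega$, then $\int u^2\,d\mu\ge\pi^2/\Omega^2$. For $\Omega=2$, the maximum of $\mu([-\ell,\ell])$ over such measures is $\Lambda(\ell)$.
\end{lemma}

\begin{proof}
By scaling, take $\Omega=2$ and use \eqref{eq:BK}. If the second moment is finite, the extension of $\psi$ by zero belongs to the Sobolev space $H^1(\mathbb R)$, so $\psi(\pm1)=0$. The second moment equals $\|\psi'\|_2^2$, which is at least $\pi^2/4$ by Wirtinger's inequality. Integrating \eqref{eq:BK} over $[-\ell,\ell]$ gives the quadratic form of the operator that defines $\Lambda(\ell)$.
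\end{proof}

\begin{lemma}\label{lem:band}
Consider a sequence of distribution-free rules and scales $s\to0$ with $2ns/\rho\to\Omega\in(0,\infty)$. If the law of $(U-\theta_0)/s$ converges vaguely to a measure $\mu$, then $\widehat\mu(\omega)=0$ for $|\omega|\ge\Omega$.
\end{lemma}

\begin{proof}
Let $G(u)=g(\theta_0+su)$ and $h\in C_c^\infty(\mathbb R)$. Eventually $\theta_0+su\in(0,1)$ on the support of $h$. Integration by parts and \eqref{eq:deriv} then give
\[
\Big|\int h^{(j)}\,dG\Big|=\Big|\int h\,G^{(j+1)}\,du\Big|\le\frac12\Big(\frac{2ns}{\rho}\Big)^{j+1}\|h\|_1.
\]
In the limit, $|\int h^{(j)}d\mu|\le\frac12\Omega^{j+1}\|h\|_1$ for every $j$. By density, this extends to Schwartz functions $h$.

Let $\Omega'>\Omega$, and let $\beta$ be smooth with compact support in $\{|\omega|>\Omega'\}$. Put
\[
h_j(u)=\int\beta(\omega)(\ii\omega)^{-j}e^{\ii\omega u}\,d\omega.
\]
Two integrations by parts give $(1+u^2)|h_j(u)|\le Cj^2(\Omega')^{-j}$, with $C$ independent of $j\ge1$. Therefore
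\[
\Big|\int\beta\,\widehat\mu\,d\omega\Big|=\Big|\int h_j^{(j)}\,d\mu\Big|\le C'j^2(\Omega/\Omega')^j\to0\qquad(j\to\infty).
\]
Since $\beta$ and $\Omega'$ are arbitrary and $\widehat\mu$ is continuous, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:band} (Attainable coverage laws)}]
Necessity is Lemma~\ref{lem:band} with $s=\rho/n$.

For sufficiency, take $\psi$ from \eqref{eq:BK}, the default mark, and $c=\theta_0$. Since $0\le d\le2$, we have $0\le\nu B\le n\chi/\rho^2\to0$. The density of $-\Xi$ therefore converges pointwise to \eqref{eq:BK}. By Scheff\'e's lemma, $-\Xi$ converges in law to $\mu$. As $\nu/n\to1$ and $\rho/n\to0$, the conclusion follows from \eqref{eq:couple} and \eqref{eq:clip}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sharp} (Sharp constants)}]
Under the stated conditions, the last two terms of \eqref{eq:upper} are $o(\rho^2/n^2)$. Hence $\limsup n\sigma_*/\rho\le\pi/2$. Conversely, for rules with error $O(\rho/n)$, the variables $(n/\rho)(U-\theta_0)$ are tight. Every subsequential limit has second moment at least $\pi^2/4$ by Lemmas~\ref{lem:classical} and~\ref{lem:band}. Fatou's lemma gives the matching lower bound.

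For the second assertion, any sequence of rules has a subsequence along which the law of $(n/\rho)(U-\theta_0)$ converges vaguely. By Lemma~\ref{lem:band}, the limit is a measure of the form \eqref{eq:BK} multiplied by a number in $[0,1]$. It has no atoms and gives $[-\ell,\ell]$ mass at most $\Lambda(\ell)$. Theorem~\ref{thm:band} and Lemma~\ref{lem:classical} show that $\Lambda(\ell)$ is attained.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:interval}}]
Let $\sigma>0$ be any upper bound on the error with $3\sigma<\min(\alpha,1/2-\alpha)$. It suffices to show that $\sigma\ge\rho/(24n)$. Choose $\delta>0$ such that $[\theta_0-3\sigma,\theta_0+3\sigma]\subset(1/2+2\delta,1-2\delta)$.

Fix a skeleton and a sequence $\tau$ with $e_\tau>0$. Define environments $j=1,2$ in which the outcome is uniform on $[0,1]$, except that given $\tau$ it is drawn with probability $p$ from a law $\kappa_j$. Here $\kappa_1$ is uniform on $[1/2-\delta,1/2+\delta]$ and $\kappa_2$ is uniform on $[-1,0]\cup[1,2]$. Take $p>0$ so small that $\gamma=e_\tau p\le\min(\delta,\sigma)$. The coverage of $\widehat C$ in environment $j$ is
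\[
U_j=(1-\gamma)\,\mathrm{Leb}(\widehat C\cap[0,1])+\gamma\kappa_j(\widehat C).
\]

In environment~1, Chebyshev's inequality gives $|U_1-\theta_0|\le3\sigma$ with probability at least $8/9$. On this event, $\widehat C\cap[0,1]$ has length strictly between $1/2+\delta$ and $1$. Since $\widehat C$ is an interval, $\kappa_1(\widehat C)=1$ and $\kappa_2(\widehat C)\le1/2$. Hence $U_1-U_2\ge\gamma/2$ on this event, while $|U_1-U_2|\le\gamma$ always.

Let $h$ clip its argument to $[\theta_0-4\sigma,\theta_0+4\sigma]$. Then
\[
\E_1\{h(U_1)-h(U_2)\}\ge\frac89\cdot\frac\gamma2-\frac\gamma9=\frac\gamma3.
\]
By invariance of the coverage law, the left side equals $\E_2h(U_2)-\E_1h(U_2)$. The two data laws are within total variation distance $nb_\tau p=n\gamma/W_\tau$, so this difference is at most $8\sigma n\gamma/W_\tau$. Thus $\sigma\ge W_\tau/(24n)$, and (P3) completes the proof.
\end{proof}

\section{SEQUENTIAL DECISION MAKING}\label{app:seq}

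\begin{proof}[\textbf{Proof of Theorem~\ref{thm:seq} (Arbitrary horizon)}]
We verify (P1)--(P3). Property (P1) holds because $W$ is the likelihood ratio of a complete record under the two policies.

Start from $\underline D_{K+1}(h_K,t_K)=1-W^2/\rho^2$, regarded as a function of the state-action sequence. For $k=K,\ldots,1$, define
\[
D_k(h_k)=\sum_t\pi_{b,k}(t|h_k)\,\underline D_{k+1}(h_k,t),
\qquad
\underline D_k(h_{k-1},t_{k-1})=\inf_xD_k(h_{k-1},t_{k-1},x).
\]
Here $\underline D_1=\inf_xD_1(x)$ is a constant. For Borel policies on standard Borel state spaces, these functions are lower semianalytic and hence universally measurable \citep[Chapter~7]{bertsekas1978}.

Backward induction gives $\E(1-W^2/\rho^2)\ge\underline D_1$ in every environment. A skeleton that chooses each state within $\epsilon$ of the infimum comes within $K\epsilon$ of equality. Hence $\underline D_1=1-\chi/\rho^2$, and $\chi$ is approached on skeletons. Every state-action sequence lies on some skeleton, so $\rho$ is approached as well. This proves (P3).

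Define the default mark by
\begin{equation}\label{eq:seqmark}
a=1,\qquad r=1-(1-w^2)\prod_{k=1}^K\frac{\underline D_k(H_{k-1},T_{k-1})}{D_k(H_k)},
\end{equation}
with $0/0=1$. Each ratio lies in $[0,1]$, so $w^2\le r\le1$. Conditioning on $H_K$ replaces $1-w^2$ by $D_K(H_K)$. Multiplying by the last ratio leaves $\underline D_K$, also when $D_K(H_K)=0$. Repeating this for $k=K-1,\ldots,1$ gives $\E(1-r)=\underline D_1$. This proves (P2).
\end{proof}

The last proof uses the convolution theorem of \citet{hajek1970} in the following form. Let $v>0$. Suppose that, for each fixed $h\in\mathbb R$,
\[
\log\frac{dP_{K,h}}{dP_{K,0}}=h\Delta_K-\frac{h^2}{2v}+o_P(1),\qquad\Delta_K\Rightarrow N(0,1/v)\quad\text{under }P_{K,0}.
\]
If statistics $R_K$ satisfy $R_K-h\Rightarrow L$ under $P_{K,h}$ for every $h$, with the same probability measure $L$, then $L$ is the convolution of $N(0,v)$ with a probability measure.

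\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{ass}, let $K\to\infty$ and $s\to0$, with $\liminf ns/\rho>0$ and $\chi/(4ns^2)\to v\in[0,\infty)$. If $(U-\theta_0)/s\Rightarrow L$ for a sequence of distribution-free rules, then $L=N(0,v)*\mu$ for some probability measure $\mu$.
\end{lemma}

\begin{proof}
We may assume $v>0$. Then $s\rho/\chi=(ns^2/\chi)\{\rho/(ns)\}=O(1)$.

For $j=1,2$, let $m_j=\E[W_0^j\log W_0]/\E W_0^j$, with $0\log0=0$. Since $W_0$ takes at least two positive values, $m_1<m_2<\log\rho_0$. Fix a skeleton and $0<\delta<\min(m_2-m_1,\log\rho_0-m_2)$. Set
\[
A=\{\tau:|K^{-1}\log W_\tau-m_2|\le\delta\}.
\]
Under the behavior law tilted by $W^j/\E W^j$, the variable $\log W$ is a sum of $K$ i.i.d.\ terms with mean $m_j$. The law of large numbers and the choice of $\delta$ give
\[
e(A):=\sum_{\tau\in A}e_\tau\to0,\qquad
\chi_A:=\sum_{\tau\in A}e_\tau W_\tau\sim\chi,\qquad
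\max_{\tau\in A}W_\tau=o(\rho).
\]
In particular, $\max_{\tau\in A}sW_\tau/\chi_A\to0$.

Split $I$ into consecutive intervals $I_-,I_0,I_+$. In environment $h$, let the score be uniform on $I_0$ when $\tau\notin A$. When $\tau\in A$, let it be uniform on $I_-$ with probability $1/2+hsW_\tau/\chi_A$, and uniform on $I_+$ otherwise. For fixed $h$, this is well defined once $K$ is large.

The log likelihood ratio of the data against $h=0$ is $\sum_i\log(1+h\eta_i)$. Here $\eta_i$ equals $2sW_i/\chi_A$, $0$ or $-2sW_i/\chi_A$ according as $S_i$ lies in $I_-$, $I_0$ or $I_+$. Under $h=0$, the $\eta_i$ are i.i.d., symmetric and uniformly $o(1)$, with $n\E\eta_1^2=4ns^2/\chi_A\to1/v$. Hence $\sum_i\eta_i\Rightarrow N(0,1/v)$ and $\sum_i\eta_i^2\to1/v$ in probability. A Taylor expansion gives the likelihood condition of the convolution theorem.

On $I_0$, the target distribution functions satisfy $F_h=F_0+hs$. Outside $I_0$, $F_h$ is at most $e(A)$ or at least $1-e(A)$. Since $U\to\theta_0$ in probability in every environment, $\widehat q\in I_0$ with probability tending to one. On that event, the statistic $R_K=\{\theta_0-F_0(\widehat q)\}/s$ satisfies
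\[
R_K-h=-(U-\theta_0)/s.
\]
Its limit law is the reflection of $L$, for every $h$. The convolution theorem gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:long} (Long-horizon optimality)}]
\emph{Upper bound.} The stated mark has $r(2-r)a^2=w^2$, and the law of $w$ is the same in every environment. The mark is therefore admissible.

We have $r=w/(1+\sqrt{1-w})\le w/(2-w)\le w(1+w)/2$. Using $0\le\psi(z)\le1-z^2$,
\[
\int_{-1}^1\frac{\psi(z)^2}{1-wz^2}\,dz\le1+w\int_{-1}^1z^2(1-z^2)\,dz=1+\frac{4w}{15}.
\]
Since $(1+w)(1+4w/15)\le1+2w$ on $[0,1]$, formula \eqref{eq:xi} gives
\[
\E\Xi^2\le\frac{\pi^2}{4}+\nu\,\E\Big(\frac{w^2}{4}+\frac{w^3}{2}\Big).
\]
With \eqref{eq:varU}, this is \eqref{eq:upper2}. Now $\chi\to\infty$ and
\begin{equation}\label{eq:third}
\frac{\E W^3}{\rho\chi}=\Big(\frac{\E W_0^3}{\rho_0\chi_0}\Big)^K\to0.
\end{equation}
Choosing the center so that $\E U=\theta_0$ gives the upper bound in \eqref{eq:main}.

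\emph{Lower bound.} Let $s^2$ be the right side of \eqref{eq:main}. Then $s\to0$ because $\chi\le\rho$, and $2ns/\rho\ge\pi$. Consider distribution-free rules with error $O(s)$. From any subsequence we can extract a further one along which
\[
(U-\theta_0)/s\Rightarrow L,\qquad \frac{\chi}{4ns^2}\to v\in[0,1],\qquad\frac{2ns}{\rho}\to\Omega\in[\pi,\infty].
\]
The definition of $s$ gives $v+\pi^2/\Omega^2=1$. By Lemma~\ref{lem:gauss}, $L=N(0,v)*\mu$. If $\Omega<\infty$, Lemma~\ref{lem:band} shows that $\widehat L$, and hence $\widehat\mu$, vanishes for $|\omega|\ge\Omega$. Lemma~\ref{lem:classical} then gives
\[
\int u^2\,dL=v+\int u^2\,d\mu\ge v+\pi^2/\Omega^2=1.
\]
This inequality also holds when $\Omega=\infty$, since then $v=1$. Fatou's lemma completes the proof of \eqref{eq:main}.

\emph{Limit laws.} Suppose that $n\chi/\rho^2\to\lambda$. Necessity follows from Lemmas~\ref{lem:band} and~\ref{lem:gauss} with $s=\rho/n$.

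For sufficiency, use the stated mark, $c=\theta_0$, and the window that \eqref{eq:BK} associates with $\mu$. Uniformly in $w\in[0,1]$ and $z,z'\in[-1,1]$, we have $r=w/2+O(w^2)$ and
\[
d(\sqrt w\,z,\sqrt w\,z')=\frac w2(z-z')^2+\frac12\Big(\sqrt{1-wz^2}-\sqrt{1-wz'^2}\Big)^2=\frac w2(z-z')^2+O(w^2).
\]
Together with \eqref{eq:third}, this gives $\nu B(z,z')\to\lambda(z-z')^2/8$. Thus $e^{-\nu B(z,z')}$ converges boundedly to the characteristic function of $N(0,\lambda/4)$ at $z-z'$. The density of $-\Xi$ therefore converges pointwise to that of $N(0,\lambda/4)*\mu$. Scheff\'e's lemma, \eqref{eq:couple} and \eqref{eq:clip} finish the proof.
\end{proof}

\end{document}
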